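# Elementary Analysis of Sketching for Convergent Canonical Polyadic Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

This work revisits the theorem of Gittens, Aggour and Yener that, within $T$ iterations, proximally regularized sketched alternating least squares visits an $O(T^{-1/2})$-approximate critical point of the canonical polyadic decomposition (CPD) objective. First, it gives a short, self-contained proof of this theorem and of the sufficient decrease theorem behind it. The proof invokes no matrix concentration inequality, handles sampling with and without replacement together, and needs asymptotically fewer samples. Second, it shows by explicit examples that the printed statements require corrections, and it proves the corrected statements. The main correction is that arbitrary sketches need a bound on the step length. For uniform sampling, this bound follows from the same hypotheses as sufficient decrease.

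## 1. Introduction

A rank-$R$ CPD approximates a tensor $\boldsymbol{\mathcal X}\in\mathbb R^{I\times J\times K}$ by a sum of $R$ outer products (Kolda & Bader, 2009). The vectors in these products are the columns of three factor matrices, which are fitted by minimizing

$$F(\mathbf A,\mathbf B,\mathbf C)=\Big\|\boldsymbol{\mathcal X}-\sum_{i=1}^R\mathbf a_i\circ\mathbf b_i\circ\mathbf c_i\Big\|_F^2 .$$

Alternating least squares (CPD-ALS) refits the factors one after another. Its sketched variants save time by using a random subset of the equations in each fit.

Gittens et al. (2020) gave the first convergence guarantee for sketched CPD-ALS. Their Theorem 1 says that a sketched update lowers $F$ by a multiple of the squared partial gradient. Their Theorem 2 turns this into a convergence rate. The hard step in an analysis of this kind is to show that sampling does not collapse any direction of the least squares problem. The standard tool is a matrix concentration inequality, which rests on a noncommutative trace inequality and needs a further comparison argument for sampling without replacement.

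Our contributions are the following.

1. We replace that machinery by one second moment calculation (Lemma 1). We multiply together random contractions, resampled from the sketch, and estimate the size of the product in two ways. The inequalities of Markov and Jensen are the only tools.

2. We derive both sufficient decrease and a bound on the step length from a single identity (Theorem 1). The convergence rate then takes a few lines (Theorem 2).

3. We show by examples that our departures from the printed statements are needed.

The algorithm and the theorems are stated in § 2 and compared with the printed versions in § 3. Earlier work is discussed in § 4, and § 5 concludes. All proofs are in the supplementary material after the references. Parts A–C contain the entire convergence proof, and Part D contains the examples.

### 1.1. Notation

We write $\mathbf X_{(i)}$ for the mode-$i$ unfolding of $\boldsymbol{\mathcal X}$, and $\odot$ and $\otimes$ for the Khatri–Rao and Kronecker products. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_2$ is the spectral norm, and $\preceq$ is the positive semidefinite order. The iterates are $\theta_t=(\mathbf A_t,\mathbf B_t,\mathbf C_t)$. The gradients with respect to the three factors are $\nabla_1F,\nabla_2F,\nabla_3F$, and $[n]=\{1,\dots,n\}$.

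## 2. Sketched CPD-ALS with Proximal Regularization

An iteration updates $\mathbf A$, then $\mathbf B$, then $\mathbf C$, always using the latest values of the other two factors. The three updates have the same form, so we describe the first. Put $n=JK$, and define the design matrix, the residual and the partial gradient by

$$\mathbf M=\mathbf C_t\odot\mathbf B_t,\qquad \mathbf E=\mathbf X_{(1)}-\mathbf A_t\mathbf M^T,\qquad \mathbf G=\nabla_1F(\theta_t)=-2\mathbf E\mathbf M .$$

Given a sketching matrix $\mathbf S$ with $n$ rows and a parameter $\lambda\ge0$, the algorithm sets $\mathbf A_{t+1}=\mathbf A_t+\boldsymbol\Delta$, where $\boldsymbol\Delta$ minimizes $\|(\mathbf E-\boldsymbol\Delta\mathbf M^T)\mathbf S\|^2+\lambda\|\boldsymbol\Delta\|^2$. Equivalently, $\boldsymbol\Delta$ solves the normal equation

$$(\mathbf E-\boldsymbol\Delta\mathbf M^T)\,\mathbf S\mathbf S^T\mathbf M=\lambda\boldsymbol\Delta. \tag{1}$$

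The update lowers $F$ by

$$D=\|\mathbf E\|^2-\|\mathbf E-\boldsymbol\Delta\mathbf M^T\|^2 .$$

In *uniform sampling*, indices $j_1,\dots,j_m$ are drawn uniformly from $[n]$, with or without replacement. The $i$th column of $\mathbf S$ is then $\sqrt{n/m}$ times the $j_i$th standard basis vector.

### 2.1. Convergence of the Sketched Iteration

Let $\mathbf M=\mathbf U\boldsymbol\Sigma\mathbf V^T$ be a compact singular value decomposition, of rank $r\le R$. Let $\sigma$ be the smallest nonzero singular value, and let $\mathbf u_1^T,\dots,\mathbf u_n^T$ be the rows of $\mathbf U$. The row coherence of $\mathbf M$, and the fraction of the squared residual that an exact update would remove, are

$$\mu=\frac nr\max_j\|\mathbf u_j\|^2,\qquad \nu=\frac{\|\mathbf E\mathbf U\|^2}{\|\mathbf E\|^2}.$$

**Theorem 1 (Sufficient Decrease)** *Let $\varepsilon,\delta\in(0,1)$, $\nu>0$ and $0\le\lambda\le\sqrt\varepsilon\,\sigma^2/20$. Suppose that $\mathbf S$ samples*

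$$m\ge\mu R\,\max\Big\{8\log\frac{2R}{\delta},\ \frac{800}{\nu\varepsilon\delta}\Big\} \tag{2}$$

*columns uniformly, with or without replacement. Then, with probability at least $1-\delta$, both*

$$D\ge\frac{1-\varepsilon}{4\|\mathbf M\|_2^2}\,\|\mathbf G\|^2 \tag{3}$$

*and*

$$D\ge\lambda\|\boldsymbol\Delta\|^2. \tag{4}$$

The convergence theorem allows any kind of sketch. It uses the two assumptions of Gittens et al. (2020).

**Assumption 1 (Bounded Iterates)** *The partial gradients are $L$-Lipschitz along the solution path. That is, whenever the update of one factor moves the triple of factors from $y$ to $y'$,*

$$\|\nabla_iF(y')-\nabla_iF(y)\|\le L\|y'-y\|\qquad(i=1,2,3).$$

**Assumption 2 (Sufficient Decrease)** *For $t=1,\dots,T$, conditionally on the earlier iterations, the following event has probability at least $1-\delta$: each of the three updates from $\theta_{t-1}$ to $\theta_t$ satisfies $D\ge c_t\|\mathbf G\|^2$. Here $\lambda$ and the $c_t$ are positive, and $1/\lambda+\max_t1/c_t\le\rho$.*

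**Theorem 2** *Under Assumptions 1 and 2, with probability at least $(1-\delta)^T$,*

$$\min_{1\le t\le T}\|\nabla F(\theta_t)\|\le\sqrt{\frac{C'F(\theta_0)}{T}}$$

*in each of the following cases.*

*(a) The event in Assumption 2 also includes (4) for the three updates. Then $C'=(1+6L^2)\rho$.*

*(b) The nonzero singular values of the design matrices are all at least $\sigma_0>0$. Then $C'=(1+\sqrt6\,L/\sigma_0^2)^2\rho$.*

Case (a) applies whenever Assumption 2 is obtained from Theorem 1, with failure probability $\delta/3$ for each update. Its constant is at most the original $12\rho L^2$ when $L^2\ge1/6$, and at most $7\rho L^2$ when $L\ge1$.

Case (b) asks nothing of the sketches beyond the original Assumption 2. Since $\lambda$ is fixed, its hypothesis follows from the condition $\lambda=O(\sigma_{\min}(\mathbf M))$ in the original Theorem 1, imposed at every update.

## 3. Relation to the Printed Statements

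Our statements differ from those of Gittens et al. (2020) in the following ways. The examples are in Part D.

**Step length.** The printed Theorem 2 is asserted for all forms of sketching under Assumptions 1 and 2 alone. In that generality it is false. In Example 3 both assumptions hold, yet $\|\nabla F(\theta_t)\|\ge1$ for every $t$. Some further condition, such as (a) or (b), is therefore necessary.

**Normalization.** The printed form of (3) lacks the factor $4$, and the printed condition on $\lambda$ is $O(\sigma_{\min}(\mathbf M))$. Example 1 shows that the factor $4$ is needed, and that $\sqrt\varepsilon\,\sigma^2$ is the correct order for $\lambda$ when $\varepsilon$ is bounded away from $1$. It also shows that the constant $12\rho L^2$ fails as $L\to0$. The factor $4$ has no effect on Theorem 2, where $c_t$ is arbitrary.

**Sample size.** For the sketching rate $s=m/n$, the printed requirement is $sIJK=\Omega\big(\frac{\mu R}{\nu\varepsilon^2\delta}\log\frac R{2\delta}\big)$. The left side must be $sJK=m$, by Example 2. So corrected, the requirement implies (2) for $R\ge4\delta$, a restriction that only keeps the printed logarithm positive and bounded away from zero. Condition (2) has $1/\varepsilon$ in place of $1/\varepsilon^2$, and a maximum in place of a product.

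**Conventions.** We write $\rho$ for the bound in Assumption 2, where the original reuses the letter $R$. We scale sampled columns by the usual $1/\sqrt s$, where $\sqrt s$ is printed. The original displays only one instance of the inequality in Assumption 1. We read it as covering all three gradients at each update, which is what the original justification by bounded factor matrices provides.

## 4. Related Work

The closest work is that of Gittens et al. (2020), to whom the two theorems and the overall plan are due. We have worked from their main text and have not seen their supplementary proofs. Our comparison of methods is therefore with the published analyses of sampled regression discussed next.

The reduction of sketched least squares to a singular value bound and a matrix product bound, as in (6) below, is due to Sarlós (2006) and Drineas et al. (2011). Wang et al. (2018) analyze sketched ridge regression in this framework. The variance calculation for a sampled matrix product is that of Drineas et al. (2006). Camaño et al. (2025) emphasize that the lower singular value bound is the essential half of a subspace embedding.

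For uniform sampling, that lower bound is normally taken from the matrix Chernoff inequality, as in (Wang, 2014). The usual proofs rely on the Golden–Thompson inequality (Ahlswede & Winter, 2002) or on Lieb's concavity theorem (Tropp, 2012). A comparison argument then covers sampling without replacement (Gross & Nesme, 2010; Tropp, 2011). Tropp (2016) gives a more elementary route to bounds in expectation, through symmetrization and trace moments.

Lemma 1 is a known consequence of the matrix Chernoff inequality, which gives better constants. Only its proof is new, to our knowledge. That proof borrows two facts about the randomized Kaczmarz method: it contracts in mean square (Strohmer & Vershynin, 2009), and its mean moves slowly along small singular vectors (Steinerberger, 2021). We use them in reverse, inferring a singular value bound from fast contraction.

The summation in Part C is the standard argument for proximal block methods (Attouch et al., 2010; Xu & Yin, 2013; Bolte et al., 2014). Kwon & Lyu (2023) obtain rates for inexact updates with summable errors. Example 3 is modeled on the cycling examples of Powell (1973).

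## 5. Conclusions & Future Work

The sublinear convergence of sketched CPD-ALS follows from two second moment estimates, one normal equation and a telescoping sum. The same proof applies to tensors of higher order, with the constant $6$ replaced by $d(d+1)/2$ for $d$ factors.

The sketches in Example 3 are chosen adversarially. We have not determined whether Assumptions 1 and 2 alone suffice for uniform sampling when the hypotheses of Theorem 1 fail and the design matrices degenerate.

---

# Supplementary Material

## A. The Smallest Eigenvalue of a Sampled Gram Matrix

Put

$$\mathbf Q=\mathbf U^T\mathbf S\mathbf S^T\mathbf U,\qquad \kappa=\mu r=n\max_j\|\mathbf u_j\|^2\ge1 .$$

**Lemma 1** *Under uniform sampling, with or without replacement,*

$$\Pr\{\lambda_{\min}(\mathbf Q)<1/8\}\le r\,e^{-m/(8\kappa)}.$$

*Proof.* The matrices $\mathbf H_j=(n/\kappa)\,\mathbf u_j\mathbf u_j^T$ satisfy

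$$\mathbf 0\preceq\mathbf H_j\preceq\mathbf I,\qquad \frac1n\sum_{j=1}^n\mathbf H_j=\frac{\mathbf I}\kappa,\qquad \frac1m\sum_{p=1}^m\mathbf H_{j_p}=\frac{\mathbf Q}\kappa .$$

Let $k=\lceil m/2\rceil$ and $q=1-1/(4\kappa)$. Draw positions $p_1,\dots,p_k$ uniformly from $[m]$, independently of each other and of the sample. Put $\ell_i=j_{p_i}$, and define the $r\times r$ matrices

$$\mathbf P_0=\mathbf I,\qquad \mathbf P_i=(\mathbf I-\mathbf H_{\ell_i})\mathbf P_{i-1}.$$

*The product is small on average.* Condition on the pairs $(p_h,\ell_h)$ with $h<i$. Fewer than $m/2$ positions have been used, so $p_i$ is new with probability at least $1/2$. With replacement, the index at a new position is uniform on $[n]$. Without replacement, it is uniform on the unseen indices, while each seen index recurs with probability $1/m\ge1/n$.

In both cases $\ell_i$ takes each value in $[n]$ with conditional probability at least $1/(2n)$. So the conditional mean of $\mathbf H_{\ell_i}$ is $\succeq\mathbf I/(2\kappa)$. Since $(\mathbf I-\mathbf H_j)^2\preceq\mathbf I-\mathbf H_j$,

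$$\mathbb E\|\mathbf P_i\|^2\le\mathbb E\operatorname{tr}\big(\mathbf P_{i-1}^T(\mathbf I-\mathbf H_{\ell_i})\mathbf P_{i-1}\big)\le\Big(1-\frac1{2\kappa}\Big)\mathbb E\|\mathbf P_{i-1}\|^2\le q^2\,\mathbb E\|\mathbf P_{i-1}\|^2 .$$

Hence $\mathbb E\|\mathbf P_k\|^2\le rq^{2k}$.

*The product is large for a bad sample.* Given $\mathbf S$, the $k$ factors are independent with mean $\mathbf I-\mathbf Q/\kappa$. If $\lambda_{\min}(\mathbf Q)<1/8$, Jensen's inequality gives

$$\mathbb E\big[\|\mathbf P_k\|^2\mid\mathbf S\big]\ge\big\|(\mathbf I-\mathbf Q/\kappa)^k\big\|^2\ge\Big(1-\frac1{8\kappa}\Big)^{2k}\ge q^k .$$

By Markov's inequality, this happens with probability at most $rq^{2k}/q^k\le re^{-m/(8\kappa)}$. ∎

## B. Proof of Theorem 1

Put $\mathbf Y=\mathbf E\mathbf U$, $\mathbf N=\mathbf E-\mathbf Y\mathbf U^T$ and $\mathbf Z=\boldsymbol\Delta\mathbf V\boldsymbol\Sigma$. Then $\mathbf N\mathbf U=\mathbf 0$, and the new residual is $\mathbf E-\boldsymbol\Delta\mathbf M^T=\mathbf N+(\mathbf Y-\mathbf Z)\mathbf U^T$. By Pythagoras' theorem,

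$$D=\|\mathbf Y\|^2-\|\mathbf Z-\mathbf Y\|^2. \tag{5}$$

*The good event.* We claim that, with probability at least $1-\delta$,

$$\mathbf Q\succeq\tfrac18\mathbf I\qquad\text{and}\qquad\|\mathbf N\mathbf S\mathbf S^T\mathbf U\|\le\tfrac1{20}\sqrt\varepsilon\,\|\mathbf Y\|. \tag{6}$$

By Lemma 1 and (2), the first condition fails with probability at most $\delta/2$.

For the second, let $\mathbf n_j$ be the $j$th column of $\mathbf N$ and put $\mathbf W_j=\mathbf n_j\mathbf u_j^T$. Then $\sum_j\mathbf W_j=\mathbf N\mathbf U=\mathbf 0$ and $\mathbf N\mathbf S\mathbf S^T\mathbf U=\frac nm\sum_i\mathbf W_{j_i}$. For $h\ne i$, the cross term $\mathbb E\langle\mathbf W_{j_h},\mathbf W_{j_i}\rangle$ is $0$ with replacement, and is $-\sum_j\|\mathbf W_j\|^2/(n(n-1))\le0$ without. Therefore

$$\mathbb E\|\mathbf N\mathbf S\mathbf S^T\mathbf U\|^2\le\frac nm\sum_j\|\mathbf n_j\|^2\|\mathbf u_j\|^2\le\frac\kappa m\|\mathbf E\|^2\le\frac{\mu R}{m\nu}\|\mathbf Y\|^2 .$$

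By Markov's inequality and (2), the second condition fails with probability at most $400\mu R/(m\nu\varepsilon)\le\delta/2$. This proves the claim.

*The decrease.* The rest of the proof holds for any sketch that satisfies (6). Multiply (1) on the right by $\mathbf V\boldsymbol\Sigma^{-1}$ and rearrange to get

$$(\mathbf Z-\mathbf Y)(\mathbf Q+\lambda\boldsymbol\Sigma^{-2})=\mathbf N\mathbf S\mathbf S^T\mathbf U-\lambda\mathbf Y\boldsymbol\Sigma^{-2}.$$

Each term on the right has norm at most $\sqrt\varepsilon\,\|\mathbf Y\|/20$, and $\mathbf Q+\lambda\boldsymbol\Sigma^{-2}\succeq\mathbf I/8$. Thus $\|\mathbf Z-\mathbf Y\|\le\frac45\sqrt\varepsilon\,\|\mathbf Y\|$, and (5) gives

$$D\ge\max\{1-\varepsilon,\ 9/25\}\,\|\mathbf Y\|^2 .$$

Since $\|\mathbf G\|=2\|\mathbf Y\boldsymbol\Sigma\|\le2\|\mathbf M\|_2\|\mathbf Y\|$, this proves (3). It also proves (4) when $\lambda=0$.

When $\lambda>0$, equation (1) puts the rows of $\boldsymbol\Delta$ in the row space of $\mathbf M$. Hence $\sigma\|\boldsymbol\Delta\|\le\|\mathbf Z\|\le2\|\mathbf Y\|$, and so $\lambda\|\boldsymbol\Delta\|^2\le\|\mathbf Y\|^2/5\le D$. ∎

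## C. Proof of Theorem 2

By successive conditioning, the $T$ events of Assumption 2 all occur with probability at least $(1-\delta)^T$. Suppose that they do.

Fix $t$, and let $\theta_{t-1}=y_0,\ y_1,\ y_2,\ y_3=\theta_t$ be the points visited in iteration $t$. Put

$$g_i=\|\nabla_iF(y_{i-1})\|,\qquad d_i=\|y_i-y_{i-1}\|,\qquad \Gamma_t=F(\theta_{t-1})-F(\theta_t).$$

Assumption 2 gives $\sum_ig_i^2\le\Gamma_t/c_t$. Assumption 1 and the Cauchy–Schwarz inequality give

$$\|\nabla_iF(\theta_t)\|\le g_i+L\sum_{j=i}^3d_j\le g_i+L\sqrt{4-i}\,\Big(\sum_jd_j^2\Big)^{1/2}.$$

Since $3+2+1=6$, the triangle inequality in $\mathbb R^3$ yields

$$\|\nabla F(\theta_t)\|\le\Big(\sum_ig_i^2\Big)^{1/2}+\sqrt6\,L\Big(\sum_id_i^2\Big)^{1/2}. \tag{7}$$

In case (a), inequality (4) gives $\sum_id_i^2\le\Gamma_t/\lambda$. By (7) and Cauchy–Schwarz,

$$\|\nabla F(\theta_t)\|^2\le(1+6L^2)\Big(\frac1{c_t}+\frac1\lambda\Big)\Gamma_t\le C'\Gamma_t .$$

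In case (b), equation (1) again puts the rows of each step $\boldsymbol\Delta$ in the row space of its design matrix. So the $i$th update satisfies

$$0\le D=-\langle\mathbf G,\boldsymbol\Delta\rangle-\|\boldsymbol\Delta\mathbf M^T\|^2\le g_id_i-\sigma_0^2d_i^2 .$$

Thus $d_i\le g_i/\sigma_0^2$, and (7) again gives $\|\nabla F(\theta_t)\|^2\le C'\Gamma_t$.

In both cases, summing over $t$ and using $F\ge0$ gives $\sum_{t=1}^T\|\nabla F(\theta_t)\|^2\le C'F(\theta_0)$. The smallest term is at most the average. ∎

## D. Necessity of the Corrections

These examples justify § 3. They are not used in the proofs above.

**Example 1 (Normalization)** Let $I=J=K=R=1$ and $\boldsymbol{\mathcal X}=0$. Sampling with replacement gives $\mathbf S\mathbf S^T=1$ for every $m$. An update multiplies its factor by $\tau=\lambda/(\sigma^2+\lambda)$, so

$$D=\frac{1-\tau^2}{4\|\mathbf M\|_2^2}\,\|\mathbf G\|^2 .$$

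Hence the factor $4$ in (3) cannot be removed, and (3) forces $\lambda\le\sqrt\varepsilon\,\sigma^2/(1-\sqrt\varepsilon)$.

Now take $\lambda=T=1$, start all three factors at $\alpha$, and let $\alpha\to0$. Every update satisfies (4) and $D\ge\|\mathbf G\|^2/8$, so we may take $\rho=O(1)$. We may also take $L=O(\alpha^4)$. Then $\|\nabla F(\theta_1)\|^2\sim12\alpha^{10}$, whereas $12\rho L^2F(\theta_0)=O(\alpha^{14})$.

**Example 2 (Sample Size)** Let $\mathbf M=(1,1)^T$, $\lambda=0$ and $m=1$. Let $\mathbf E$ have first row $(1,0)$, followed by $I-1$ zero rows. Then $\mu=R=1$, $\nu=1/2$ and $\mathbf G\ne\mathbf 0$, but both possible samples give $D=0$. Meanwhile $sIJK=I$ is arbitrarily large.

**Example 3 (Step Length)** Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis of $\mathbb R^3$. Take $R=2$, $\lambda=1$ and

$$\boldsymbol{\mathcal X}=\mathbf e_1\circ\mathbf e_2\circ\mathbf e_1+\mathbf e_2\circ\mathbf e_2\circ\mathbf e_2+\mathbf e_3\circ\mathbf e_3\circ\mathbf e_3 .$$

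Consider factors $[\mathbf a,\mathbf e_3]$, $[\mathbf b,\mathbf e_3]$, $[\mathbf c,\mathbf e_3]$ with $\mathbf a,\mathbf c\in\operatorname{span}(\mathbf e_1,\mathbf e_2)$ and $\mathbf b\in\operatorname{span}(\mathbf e_1)$. At such a point $F=2+\|\mathbf a\|^2\|\mathbf b\|^2\|\mathbf c\|^2$. The gradients with respect to the second columns vanish, and

$$\nabla_{\mathbf a}F=2\|\mathbf b\|^2\|\mathbf c\|^2\mathbf a,\qquad \nabla_{\mathbf b}F=2\|\mathbf a\|^2\|\mathbf c\|^2\mathbf b-2\langle\mathbf a,\mathbf c\rangle\mathbf e_2,\qquad \nabla_{\mathbf c}F=2\|\mathbf a\|^2\|\mathbf b\|^2\mathbf c .$$

*The path.* Put $\beta_t=2^{-t/2}$ and $\alpha_t=\sqrt{(1+\beta_t^2)/2}$. Let $\mathbf b_t=\beta_t\mathbf e_1$. Let $\mathbf a_t=\mathbf c_t$ equal $\alpha_t\mathbf e_1$ for even $t$ and $\alpha_t\mathbf e_2$ for odd $t$. The path is bounded, so Assumption 1 holds with $L$ independent of $T$.

We have $\alpha_t^2-\alpha_{t+1}^2=\beta_t^2/4$ and $\langle\mathbf a_{t+1},\mathbf c_t\rangle=0$. So the ratios $D/\|\mathbf G\|^2$ for the three updates from $\theta_t$ to $\theta_{t+1}$ are

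$$\frac1{16\alpha_t^4},\qquad\frac1{8\alpha_t^2\alpha_{t+1}^2},\qquad\frac1{8\alpha_t^2\alpha_{t+1}^2}.$$

Each is at least $1/16$, and every design matrix has spectral norm $1$. Thus the printed sufficient decrease inequality holds with $\varepsilon=15/16$, and Assumption 2 holds with probability one and $\rho=17$. (Appending zero columns to the factors makes $R=17$ too.) Nevertheless, for every $t$,

$$\|\nabla F(\theta_t)\|\ge2\langle\mathbf a_t,\mathbf c_t\rangle=2\alpha_t^2\ge1 .$$

*The sketches.* It remains to show that the algorithm can follow this path. For a given update, let $\mathbf h$ be the first column of the design matrix, $\mathbf d$ the required change in the first column of the factor, and $\mathbf E'$ the unfolded residual after the update. It suffices to find $\mathbf w\perp\mathbf e_3\otimes\mathbf e_3$ with $\mathbf E'\mathbf w=\mathbf d$ and $\mathbf w^T\mathbf h>0$. For then $\boldsymbol\Delta=[\mathbf d,\mathbf 0]$ solves (1) with $\mathbf S=\mathbf w/\sqrt{\mathbf w^T\mathbf h}$, and the solution is unique because $\lambda>0$.

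For the updates of $\mathbf A$ and $\mathbf C$, direct substitution shows that we may take, respectively,

$$\mathbf w=\mathbf h+(\mathbf d+\|\mathbf h\|^2\mathbf a_{t+1})\otimes\mathbf e_2,\qquad \mathbf w=\mathbf h+\mathbf e_2\otimes(\mathbf d+\|\mathbf h\|^2\mathbf c_{t+1}).$$

For the update of $\mathbf B$, the vector $\mathbf E'\mathbf h=-\|\mathbf h\|^2\mathbf b_{t+1}$ is a positive multiple of $\mathbf d=\mathbf b_{t+1}-\mathbf b_t$. So a positive multiple of $\mathbf h$ serves as $\mathbf w$.
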